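# S-Mappings with Variable Weights and Fixed Point Sets of Nonexpansive Mappings in Spaces of Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a strictly convex Banach space, the $W$-, $K$- and $S$-mappings all recover the common fixed point set of $N$ nonexpansive mappings, provided it is nonempty. We show that the three constructions separate in the real space $C(\Omega)$, where $\Omega$ is a compact metric space with at least two points. We allow the weights to depend on the point of $\Omega$ and on the values averaged there, as long as the average is continuous and nonexpansive. For $N\ge2$, weights that work for every such family exist for the $S$-mapping if and only if $\Omega$ has no isolated point. They exist for the $K$-mapping if and only if every nonempty open set contains a nondegenerate continuum, and they never exist for the $W$-mapping. When $\Omega$ has no isolated point, it follows that the fixed point sets of nonexpansive self-mappings of $C(\Omega)$ are closed under arbitrary intersections, and we characterize these sets. The intersection property fails in real $L^1[0,1]$ and in complex $C[0,1]$.

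**Keywords:** Common fixed point; Nonexpansive mapping; $S$-mapping; Strict convexity; Optimal set.

**2020 Mathematics Subject Classification:** 46E15; 47H09; 47H10.

## 1 Introduction

Let $X$ be a Banach space and let $D$ be a nonempty closed convex subset of $X$. A mapping $T:D\to D$ is nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$, and we write $F(T)=\{x\in D:Tx=x\}$. By a *fixed point set in $X$* we mean a set $F(T)$ with $T:X\to X$ nonexpansive. In a Hilbert space the nonempty fixed point sets are the nonempty closed convex sets, that is, the nonempty intersections of sets of the form

$$H(y,x)=\{p\in X:\|p-y\|\le\|p-x\|\}.\tag{1.1}$$

In 1973, Bruck [4] showed that in a strictly convex space, a convex combination of nonexpansive mappings with positive coefficients fixes only their common fixed points, provided there is one. In 1999, Atsushiba and Takahashi [1] used the $W$-mapping for the same purpose; see also Takahashi and Shimoji [18]. In 2009, Kangtunyakarn and Suantai introduced the $K$-mapping [9] and then the $S$-mapping [10], which is given by

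$$U_0=I,\qquad U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI\quad(1\le j\le N),\qquad S=U_N,\tag{1.2}$$

where $\alpha_1^j,\alpha_2^j,\alpha_3^j\ge0$ have sum $1$. The $W$-mapping is the case $\alpha_2^j=0$ and the $K$-mapping is the case $\alpha_3^j=0$. They proved that

$$F(S)=\bigcap_{j=1}^NF(T_j)\tag{1.3}$$

if $X$ is strictly convex, the right side is nonempty and, for instance, $0<\alpha_1^j<1$ for all $j$.

In 2010, Inprasit [8] used (1.3) to prove strong convergence of a viscosity method for a generalized equilibrium problem and a finite family of nonexpansive mappings in a Hilbert space. The weights in that method change from step to step, and the $W$- and $K$-mappings serve just as well as the general $S$-mapping. This suggests the following question.

*If the weights are allowed to vary, can three weights give (1.3) in a space where two weights cannot?*

Such a space cannot be strictly convex, and there the known results are discouraging. Suzuki [17] obtained descriptions of common fixed points without strict convexity, but for commuting mappings. For general families there is an obstruction that goes back to [4]. If a space has the fixed point property and is not strictly convex, then some common fixed point set is not the fixed point set of *any* nonexpansive mapping; see Lemma 2.5. According to the recent preprint [14], which we do not use, every reflexive space has the fixed point property. In spaces without that property, fixed point sets may be disconnected; see [7].

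In this paper, we answer the question in the real space $C(\Omega)$, where $\Omega$ is a compact metric space with at least two points. We let the weights in (1.2) depend on $t\in\Omega$ and on the three numbers averaged at $t$, as in Definition 2.1. Theorem 3.1 determines, for each of the three constructions, the spaces $\Omega$ on which one choice of weights gives (1.3) for all nonexpansive families with a common fixed point. On $[0,1]$ the $K$- and $S$-mappings succeed. On the Cantor set only the $S$-mapping succeeds. The weights we construct give (1.3) even when there is no common fixed point.

Then we show that, if $\Omega$ has no isolated point, the fixed point sets in $C(\Omega)$ are exactly the intersections of the sets (1.1), as in a Hilbert space. Equivalently, they are the optimal sets of Beauzamy and Maurey [3]. To our knowledge, these are the first spaces that are not strictly convex and whose fixed point sets are known to be closed under intersection. Finally, we prove that this property fails in the real spaces $c_0$, $\ell_1$, $\ell_\infty$, $L^1[0,1]$, $L^\infty[0,1]$ and in complex $C[0,1]$.

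Our starting point is a familiar device: a mapping on $C(\Omega)$ has no fixed point if its fixed point equation forces a discontinuity. See Goebel and Kirk [7] and Avilés et al. [2]. Here we force discontinuities on a dense set, in a way that removes the unwanted fixed points and keeps the common ones.

## 2 Preliminaries

Let $(\Omega,d)$ be a compact metric space with at least two points. Unless stated otherwise, scalars are real, and $C(\Omega)$ carries the supremum norm. Constants are identified with constant functions. From now on, $D$ is either $C(\Omega)$ or a nonempty order interval $\{x:u\le x\le v\}$ with $u,v\in C(\Omega)$. Closed balls are such intervals. A *nondegenerate continuum* is a compact connected set with more than one point.

**Definition 2.1.** A *mean* on $\Omega$ is a continuous function $\mu:\Omega\times\mathbb R^3\to\mathbb R$ that satisfies, for all values of the variables,

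(M1) $\mu(t,a,a,a)=a$;

(M2) $|\mu(t,a,b,c)-\mu(t,a',b',c')|\le\max\{|a-a'|,|b-b'|,|c-c'|\}$.

For $a,b,c\in C(\Omega)$, let $\mu[a,b,c]$ denote the continuous function $t\mapsto\mu(t,a(t),b(t),c(t))$.

Taking $a'=b'=c'$ in (M2) to be the midpoint of the smallest interval containing $a,b,c$, we obtain

$$\min\{a,b,c\}\le\mu(t,a,b,c)\le\max\{a,b,c\}.\tag{2.1}$$

So a mean is a convex combination $\alpha_1a+\alpha_2b+\alpha_3c$ whose weights may depend on $(t,a,b,c)$.

**Definition 2.2.** Let $(\mu_1,\dots,\mu_N)$ be a system of means and let $T_1,\dots,T_N$ map $D$ into itself. The *$S$-mapping* generated by them is given by

$$U_0x=x,\qquad U_jx=\mu_j[T_jU_{j-1}x,\;U_{j-1}x,\;x]\quad(1\le j\le N),\qquad S=U_N.$$

The system is of *type $W$* if no $\mu_j(t,a,b,c)$ depends on $b$, and of *type $K$* if none depends on $c$. We then omit the unused variable. The system is *exact* if (1.3) holds for all nonexpansive $T_1,\dots,T_N:C(\Omega)\to C(\Omega)$ with a common fixed point.

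Induction on $j$, using (M1), (M2) and (2.1), gives the following lemma.

**Lemma 2.3.** *The mapping $S$ sends $D$ into itself and fixes every point of $\bigcap_jF(T_j)$. If every $T_j$ is nonexpansive, then so is $S$.*

**Lemma 2.4.** [6, 13]

1. *Every nonempty relatively open subset of a nondegenerate metric continuum contains a nondegenerate continuum.*
2. *A compact metric space that contains no nondegenerate continuum has a base of clopen sets.*

The next lemma rests on the metric convexity of fixed point sets observed by Bruck [4].

**Lemma 2.5.** *Let $X$ be a real Banach space and let $p,v\in X$ satisfy $v\ne0$ and $\|p\|=\|p+v\|=\|p-v\|=1$. Then $\{p,-p\}$ is the intersection of two fixed point sets. If every nonexpansive self-mapping of*

$$M_p=\{x:\|x-p\|\le1,\ \|x+p\|\le1\}$$

*has a fixed point, then $\{p,-p\}$ is not a fixed point set.*

*Proof.* Choose $f\in X^*$ with $\|f\|=f(p)=1$. Put $s(x)=\max\{-1,\min\{1,f(x)\}\}$ and

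$$T_\pm x=s(x)p\pm(1-|s(x)|)v.$$

These mappings are nonexpansive because $\|p\pm v\|=1$, and they fix $p$ and $-p$. If $T_+x=T_-x=x$, then $|s(x)|=1$, so $x=\pm p$. Finally, a nonexpansive mapping that fixes $p$ and $-p$ sends $M_p$ into itself, and $M_p$ contains neither point. $\square$

The last lemma is needed only for Theorem 3.5. Its final step is in the spirit of the theorem of Kowalski and Słodkowski [11].

**Lemma 2.6.** *Let $\Phi:C(\Omega,\mathbb C)\to\mathbb C$ be nonexpansive with $\Phi(c)=c$ for every constant $c\in\mathbb C$. Then $\Phi$ is integration against a probability measure.*

*Proof.* Call such a functional normalized. Since $|\Phi(y)-c|\le\|y-c\|$ for all $c$, the point $\Phi(y)$ lies in every closed disc containing $y(\Omega)$. Hence

$$\Phi(y)\in\operatorname{conv}y(\Omega).\tag{2.2}$$

Fix a real function $u$. For $c\in\mathbb C$ and $|\omega|=1$, put

$$g(c,\omega)=\bar\omega\,\bigl(\Phi(c+\omega u)-c\bigr).$$

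By (2.2), $g$ is real and $|g|\le\|u\|$. For real $s$, nonexpansiveness gives $|is+g(c+is\omega,\omega)-g(c,\omega)|\le|s|$. It also gives $|\Phi(c+\omega u)-\Phi(c+u)|\le|\omega-1|\|u\|$. Therefore

$$g(c+is\omega,\omega)=g(c,\omega),\qquad|g(c,\omega)-g(c,1)|\le2|\omega-1|\|u\|.$$

If $\omega\ne\pm1$, every $c$ has the form $is+is'\omega$ with $s,s'$ real. Then $g(c,\omega)=g(is,\omega)$ and $g(is,1)=g(0,1)$, so $|g(c,1)-g(0,1)|\le4|\omega-1|\|u\|$. Letting $\omega\to1$, we obtain $\Phi(u+c)=\Phi(u)+c$.

Applying this to $x\mapsto-i\Phi(ix)$, we see that every normalized functional also satisfies $\Phi(iv+c)=\Phi(iv)+c$ for real $v$. The functional $x\mapsto\Phi(u+x)-\Phi(u)$ is normalized, so $\Phi(u+iv+c)=\Phi(u+iv)+c$. Thus $\Phi(x+\cdot)-\Phi(x)$ is normalized for every $x$, and (2.2) yields

$$\Phi(x+y)-\Phi(x)\in\operatorname{conv}y(\Omega)\quad\text{for all }x,y.$$

Taking $y$ real and then purely imaginary, we find that $\Phi(u+iv)=\varphi(u)+i\psi(v)$ with real functionals $\varphi,\psi$ vanishing at $0$. Taking $x=u$ and $y=(1+i)v$, we obtain $\varphi(u+v)-\varphi(u)=\psi(v)$. Hence $\varphi=\psi$ is additive and continuous, and so linear. It is positive by (2.2), and $\varphi(1)=1$. The Riesz representation theorem completes the proof. $\square$

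## 3 Main Results

**Theorem 3.1.** *Let $\Omega$ be a compact metric space with at least two points and let $N\ge2$. Then the following hold for systems of $N$ means on $\Omega$:*

*(i) an exact system exists if and only if $\Omega$ has no isolated point;*

*(ii) an exact system of type $K$ exists if and only if every nonempty open subset of $\Omega$ contains a nondegenerate continuum;*

*(iii) no system of type $W$ is exact.*

*When the condition in (i) or (ii) holds, the corresponding system can be chosen so that (1.3) holds for all self-mappings $T_1,\dots,T_N$ of $D$, with or without a common fixed point.*

*Proof.* **Step 1: sufficiency in (i).** Suppose that $\Omega$ has no isolated point. We shall construct a mean $\mu$ such that, for all $a,b,c\in C(\Omega)$,

$$\mu[a,b,c]=c\quad\Longrightarrow\quad a=b=c.\tag{3.1}$$

Let $\{t_k\}_{k\ge1}$ be a dense sequence of distinct points. By Baire's theorem, $G=\Omega\setminus\{t_1,t_2,\dots\}$ is dense. For each $k$, choose $s_{k,i}\in G$ such that $d(s_{k,i},t_k)$ decreases strictly to $0$ as $i\to\infty$. Choose $\psi_k:[0,\infty)\to[0,1]$, continuous on $(0,\infty)$, whose value at $d(s_{k,i},t_k)$ is $0$ for odd $i$ and $1$ for even $i$. Put

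$$\theta(t)=\sum_{k=1}^\infty2^{-k}\psi_k(d(t,t_k))\in[0,1].$$

The series converges uniformly, and its $k$-th term is continuous except at $t_k$. So $\theta$ is continuous at every point of $G$, while for each $k$ the sequence $\{\theta(s_{k,i})\}_i$ diverges.

For real $a,b,c$, write $\ell_s=\theta(s)a+(1-\theta(s))b$ and define

$$\mu(t,a,b,c)=\frac12\inf_{s\in\Omega}\bigl\{\max(c,\ell_s)+d(s,t)\bigr\}+\frac12\sup_{s\in\Omega}\bigl\{\min(c,\ell_s)-d(s,t)\bigr\}.\tag{3.2}$$

The two terms are Lipschitz envelopes of the kind used by McShane [12]. For fixed $s$, each expression in braces satisfies (M2) and is $1$-Lipschitz in $t$. Both properties pass to $\mu$. Taking $s=t$ gives (M1). Thus $\mu$ is a mean.

With $r^\pm=\max\{\pm r,0\}$, formula (3.2) reads

$$2\bigl(\mu(t,a,b,c)-c\bigr)=\Delta^+-\Delta^-,\qquad\Delta^\pm=\inf_{s\in\Omega}\bigl\{(\ell_s-c)^\pm+d(s,t)\bigr\}\ge0.$$

The choice $s=t$ shows that at least one of $\Delta^+,\Delta^-$ is zero. So $\mu(t,a,b,c)=c$ forces both to be zero, and minimizing sequences for both then converge to $t$. If $t\in G$, the continuity of $\theta$ at $t$ gives $\ell_t\le c$ and $\ell_t\ge c$.

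Now let $a,b,c\in C(\Omega)$ satisfy $\mu[a,b,c]=c$. We have just shown that

$$c(t)-b(t)=\theta(t)\bigl(a(t)-b(t)\bigr),\qquad\forall t\in G.\tag{3.3}$$

If $a(t_k)\ne b(t_k)$ for some $k$, then (3.3) makes $\{\theta(s_{k,i})\}_i$ convergent, which is false. Hence $a=b$ on a dense set, and so everywhere. By (3.3), $c=b$ on $G$, and so everywhere. This proves (3.1).

Take $\mu_1=\dots=\mu_N=\mu$. If $U_jx=x$ with $j\ge1$, then (3.1) gives $T_jU_{j-1}x=U_{j-1}x=x$, and hence $T_jx=x$. Descending from $j=N$, we obtain $F(S)\subset\bigcap_jF(T_j)$. Lemma 2.3 gives the reverse inclusion.

**Step 2: necessity in (i).** Let $t_0$ be isolated, let $v$ be the indicator function of $\{t_0\}$ and put $p=1-v$. Then $M_p$ is the segment from $-v$ to $v$. By Lemma 2.5, there are nonexpansive $T_1,T_2$ whose common fixed point set $\{p,-p\}$ is not a fixed point set. Put $T_j=I$ for $j\ge3$. Since $S$ is nonexpansive, (1.3) fails for every system.

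**Step 3: sufficiency in (ii).** Suppose that every nonempty open set contains a nondegenerate continuum. Let $\mathcal B$ be a countable base of nonempty open sets. Form $\mathcal Q_0$ by choosing a nondegenerate continuum in each $B\in\mathcal B$. Using Lemma 2.4(1), form $\mathcal Q_{n+1}$ by choosing one in each nonempty set $Q\cap B$ with $Q\in\mathcal Q_n$ and $B\in\mathcal B$. The countable family $\mathcal Q=\bigcup_n\mathcal Q_n$ has the following property:

$$\text{if an open set }O\text{ meets }Q\in\mathcal Q\cup\{\Omega\},\text{ then }O\cap Q\text{ contains a member of }\mathcal Q.\tag{3.4}$$

The functions that are constant on a given $Q\in\mathcal Q$ form a proper closed subspace of $C(\Omega)$. By Baire's theorem, some $g\in C(\Omega)$ is nonconstant on every $Q\in\mathcal Q$. After an affine change of its values, $0\le g\le1$.

Let $E\subset\mathbb R$ be a closed nowhere dense set that has positive measure in both $(0,\varepsilon)$ and $(-\varepsilon,0)$ for every $\varepsilon>0$. For example, take the usual fat Cantor set together with its reflection. Put $h(r)=\int_0^r\mathbf 1_E$. Then $h$ is nondecreasing and $1$-Lipschitz, vanishes only at $0$, and is constant on each component of $\mathbb R\setminus E$. Define

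$$\mu_j(t,a,b)=b+g(t)^j\,h(a-b),\qquad1\le j\le N.\tag{3.5}$$

The difference quotients of $h$ lie in $[0,1]$, so $\mu_j(t,a,b)-\mu_j(t,a',b')$ is a convex combination of $a-a'$ and $b-b'$. Thus (3.5) is a system of means of type $K$.

Suppose that $Sx=x$ and put $r_j=T_jU_{j-1}x-U_{j-1}x$. Summing the identities $U_jx-U_{j-1}x=g^j\,h\circ r_j$, we obtain

$$\sum_{j=1}^Ng(t)^j\,h(r_j(t))=0,\qquad\forall t\in\Omega.\tag{3.6}$$

Let $O$ be a nonempty open set, and use (3.4) to choose $Q_0\in\mathcal Q$ inside $O$. We choose $Q_0\supset Q_1\supset\dots\supset Q_N$ in $\mathcal Q$ so that $h\circ r_j$ has a constant value $c_j$ on $Q_j$. If $r_j$ is constant on $Q_{j-1}$, take $Q_j=Q_{j-1}$. Otherwise $r_j(Q_{j-1})$ is a nondegenerate interval and meets a component $J$ of $\mathbb R\setminus E$. In this case take $Q_j\subset Q_{j-1}\cap r_j^{-1}(J)$ by (3.4).

By (3.6), the polynomial $\sum_jc_j\lambda^j$ vanishes on the nondegenerate interval $g(Q_N)$. Hence every $c_j$ is zero, and every $r_j$ vanishes on $Q_N\subset O$. Since $O$ was arbitrary, $r_1=\dots=r_N=0$. It follows that $U_jx=x$ and $T_jx=x$ for all $j$. Together with Lemma 2.3, this gives (1.3).

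**Step 4: necessity in (ii).** Suppose that some nonempty open set contains no nondegenerate continuum. Applying Lemma 2.4(2) to a small closed ball in that set, we obtain a nonempty clopen set $V\ne\Omega$ that has a base of clopen sets. Let $(\mu_j)$ be any system of type $K$.

We claim that there are a nonempty clopen set $V'\subset V$ and $a,b,x,y\in C(V')$ with

$$y=\mu_1[a,x],\qquad x=\mu_2[b,y],\qquad(a,b)\ne(x,x).\tag{3.7}$$

If $\mu_1(t,1,0)=0$ on a nonempty open subset of $V$, take $(a,b,x,y)=(1,0,0,0)$ on a nonempty clopen part of that subset. If $\mu_2(t,-1,0)=0$ on such a subset, take $(0,-1,0,0)$ in the same way. Otherwise both zero sets are nowhere dense in $V$. By (2.1), there is then $t_0\in V$ with

$$\mu_2(t_0,-1,0)<0<\mu_1(t_0,1,0).\tag{3.8}$$

By a *box* we mean a quadruple $(\xi,\eta,[a^-,a^+],[b^-,b^+])$ of two numbers and two intervals. Call it *good at $t$* if

$$\mu_1(t,a^-,\xi)<\eta<\mu_1(t,a^+,\xi),\qquad\mu_2(t,b^-,\eta)<\xi<\mu_2(t,b^+,\eta).\tag{3.9}$$

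These inequalities persist under small changes of $t,\xi,\eta$. By (3.8) and (M1), the box $(-\varepsilon,0,[-\varepsilon,1],[-1,0])$ is good at $t_0$ for some small $\varepsilon>0$. Let $V'\subset V$ be a clopen neighbourhood of $t_0$ on which it is good.

Given $\delta>0$, a box that is good at $t$ can be replaced by another that is good at $t$, in which each interval is one half of the old one and $\xi,\eta$ have moved by less than $\delta$. To see this, let $\bar a,\bar b$ be the midpoints of the intervals. First move $\eta$ slightly, keeping (3.9), so that $\eta\ne\mu_1(t,\bar a,\xi)$. Then (3.9) holds for one half of $[a^-,a^+]$. Next move $\xi$ slightly, keeping the new inequalities, so that $\xi\ne\mu_2(t,\bar b,\eta)$. Then they hold for one half of $[b^-,b^+]$.

Suppose that $V'$ is partitioned into finitely many clopen pieces, each carrying a box that is good at all its points. Make the above replacement at each point. The new box is good on a clopen neighbourhood of that point within its piece. By compactness, finitely many of these neighbourhoods cover $V'$, and we may shrink them to a clopen partition.

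Repeat this procedure, with $\delta=4^{-n}\varepsilon$ at stage $n\ge1$. We obtain locally constant functions $\xi_n,\eta_n,a_n^\pm,b_n^\pm$ that satisfy (3.9) on $V'$ and converge uniformly:

$$\xi_n\to x,\qquad\eta_n\to y,\qquad a_n^\pm\to a,\qquad b_n^\pm\to b.$$

The limits are continuous, and (3.9) gives the two equations in (3.7). Moreover, $y-x\ge\varepsilon-2\varepsilon/3>0$, so $a\ne x$ by (M1). This proves the claim.

Choose $R$ larger than the norms of $a,b,x,y$, and extend all four functions by the value $R$ outside $V'$. Then (3.7) holds on $\Omega$. Fix $t^*\notin V'$ and put

$$T_1u=\frac{u(t^*)}R\,a,\qquad T_2u=\frac{u(t^*)}R\,b,\qquad T_j=I\quad(j\ge3).$$

These mappings are nonexpansive and fix $0$. By (3.7), $U_1x=y$ and $U_2x=x$, so $Sx=x$. But $(T_1x,T_2x)=(a,b)\ne(x,x)$. Hence the system is not exact.

**Step 5: proof of (iii).** Choose $t^*\in\Omega$ and a nonconstant $a\in C(\Omega)$ with $a(t^*)=\|a\|=1$. Let $x$ be the constant function $1$ and put

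$$T_1u=u(t^*)a,\qquad T_2u=u(t^*)x,\qquad T_j=I\quad(j\ge3).$$

These mappings are nonexpansive and fix $0$. For any system of type $W$, (M1) gives $(U_1x)(t^*)=1$. Thus $T_2U_1x=x$ and $U_2x=\mu_2[x,x]=x$. So $Sx=x$, although $T_1x\ne x$. $\square$

The mean (3.2) also handles infinite families. We use a backward recursion of the kind introduced for $W$-mappings by Shimoji and Takahashi [15].

**Corollary 3.2.** *Let $\Omega$ be a compact metric space without isolated points, and let $D$ be $C(\Omega)$ or a nonempty order interval in it. For every nonempty family $\mathcal T$ of nonexpansive self-mappings of $D$, there is a nonexpansive $V:D\to D$ with $F(V)=\bigcap_{T\in\mathcal T}F(T)$.*

*Proof.* Since $D$ is a separable metric space, the intersection equals $\bigcap_{j\ge1}F(T_j)$ for some sequence in $\mathcal T$. Fix $x_0\in D$. Replacing $T_j$ by $(1-\varepsilon_j)I+\varepsilon_jT_j$ with small $\varepsilon_j>0$, we may assume that $\|T_jx_0-x_0\|\le1$. Then

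$$\|T_jx-x\|\le\rho(x):=1+2\|x-x_0\|.$$

With $\mu$ as in (3.2), put $V_{n,n+1}=I$ and

$$V_{n,j}x=\tfrac12x+\tfrac12\mu[T_jx,V_{n,j+1}x,x],\qquad j=n,n-1,\dots,1.$$

These are nonexpansive self-mappings of $D$ that fix every common fixed point. By (M1), (M2) and downward induction on $j$,

$$\|V_{n+1,j}x-V_{n,j}x\|\le2^{-(n+2-j)}\rho(x),\qquad1\le j\le n+1.$$

So $V_jx=\lim_nV_{n,j}x$ exists. The mapping $V_j$ is nonexpansive, fixes every common fixed point and satisfies $V_jx=\frac12x+\frac12\mu[T_jx,V_{j+1}x,x]$. By (3.1), $V_jx=x$ implies $T_jx=V_{j+1}x=x$. Hence $V=V_1$ has the required property. $\square$

Following [3], call a set $M\subset X$ *optimal* if for each $x\notin M$ there is $y\ne x$ with $\|y-p\|\le\|x-p\|$ for all $p\in M$.

**Corollary 3.3.** *Let $\Omega$ be a compact metric space with at least two points. Then the following are equivalent in the real space $C(\Omega)$:*

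*(a) $\Omega$ has no isolated point;*

*(b) every intersection of fixed point sets is a fixed point set;*

*(c) the fixed point sets, the optimal sets and the intersections of sets $H(y,x)$ are the same sets;*

*(d) every nonempty intersection of two fixed point sets is a fixed point set.*

*Proof.* Corollary 3.2 gives (a) $\Rightarrow$ (b). The implication (c) $\Rightarrow$ (d) is clear, and Step 2 above gives (d) $\Rightarrow$ (a).

Assume (b). A fixed point set $F(T)$ is optimal, since we can take $y=Tx$. If $M$ is optimal and $y_x$ is chosen for each $x\notin M$ as in the definition, then $M=\bigcap_{x\notin M}H(y_x,x)$. Finally, $H(y,x)$ is the fixed point set of the nonexpansive mapping

$$p\longmapsto\max\bigl\{y-\|p-x\|,\ \min\{p,\ y+\|p-x\|\}\bigr\},$$

where the maximum and minimum are pointwise. By (b), every intersection of such sets is a fixed point set. This proves (c). $\square$

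**Corollary 3.4.** *Let $\Omega$ be a compact metric space without isolated points. A nonempty set $M\subset C(\Omega)$ is a fixed point set in each of the following cases:*

1. *$M$ is compact and all its members agree at some point $t_0$;*
2. *$M$ is finite and no difference of two distinct members is constant on a nonempty open set.*

*Proof.* We check that $M$ is optimal. Let $x\notin M$.

(1) Put $\delta=\operatorname{dist}(x,M)>0$. By symmetry, assume that $x(t_0)\ge p(t_0)$ for $p\in M$. By equicontinuity, there is a neighbourhood of $t_0$ on which $x-p\ge-\delta/2$ for all $p\in M$. Take $y=x-\phi$, where $\phi\ne0$ is continuous, is supported in that neighbourhood and satisfies $0\le\phi\le\delta/2$. Then $\|y-p\|\le\|x-p\|$ for all $p\in M$.

(2) Put $E_p^\pm=\{t:\pm(x-p)(t)=\|x-p\|\}$. If both $\{E_p^+\}$ and $\{E_p^-\}$ covered $\Omega$, some $E_p^+\cap E_q^-$ would have interior points. On that set $q-p=\|x-p\|+\|x-q\|>0$, contrary to the hypothesis. So, by symmetry, some point lies outside the closed set $\bigcup_pE_p^+$. Take $y=x+\phi$, where $\phi\ge0$ is a sufficiently small nonzero continuous function supported near that point. $\square$

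Some hypothesis is needed here. The set of two constant functions $\{1,-1\}$ is not a fixed point set, since a nonexpansive mapping that fixes both also fixes $0$.

Next, we show that the intersection property fails in several other classical spaces. In these spaces no construction of a nonexpansive $S$ can give (1.3) for all families.

**Theorem 3.5.** *Let $X$ be one of the real spaces $c_0$, $\ell_1$, $\ell_\infty$, $L^\infty[0,1]$, $L^1[0,1]$, or the complex space $C([0,1],\mathbb C)$. Then there are two nonexpansive self-mappings of $X$ whose common fixed point set is nonempty and is not a fixed point set.*

*Proof.* **The first four spaces.** Apply Lemma 2.5 with $p=(e_1+e_2)/2$, $v=(e_1-e_2)/2$ in $\ell_1$, and with $p=1-e_1$, $v=e_1$ in $\ell_\infty$. In both cases $M_p$ is a segment. In $L^\infty[0,1]$, take $p=\mathbf 1_{[0,1/2]}$ and $v=1-p$. Then $M_p$ is the unit ball of $L^\infty[1/2,1]$, and every nonexpansive self-mapping of this ball has a fixed point by Sine [16].

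In $c_0$, apply the mappings of Lemma 2.5 for the plane, with $p=e_1$ and $v=e_2$, to the first two coordinates, and leave the others unchanged. The common fixed point set is $\{x:|x_1|=1,\ x_2=0\}$. It contains $\pm(e_1+e_k)$ for $k\ge3$, and the closed unit balls about these points intersect in the segment from $-e_2$ to $e_2$. A nonexpansive mapping that fixes these points preserves the segment, and so has a further fixed point.

**The space $L^1[0,1]$.** Identify it with the space of pairs $x=(u,v)$ of integrable functions on $[0,1]$, with norm $\|u\|_1+\|v\|_1$. Put $\sigma x=u+v$ and $\kappa(s)=\min\{1,s^+\}$, and define

$$T_1x=\bigl(\kappa(\sigma x),\kappa(\sigma x-1)\bigr),\qquad T_2x=\bigl(\kappa(\sigma x-1),\kappa(\sigma x)\bigr).$$

These mappings are nonexpansive because $|\kappa(s)-\kappa(s')|+|\kappa(s-1)-\kappa(s'-1)|\le|s-s'|$. Their common fixed points are the pairs $p_E=(\mathbf 1_E,\mathbf 1_E)$ with $E$ measurable.

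Let $T$ be nonexpansive and fix every $p_E$. Put $J=\{(u,v):0\le u,v\le1\}$. For $x\in J$,

$$\|x-p_E\|=\int\sigma x+2\int_E(1-\sigma x),\qquad\|x-p_E\|+\|x-p_{E^c}\|=2=\|p_E-p_{E^c}\|.\tag{3.10}$$

The second formula and the triangle inequality force $\|Tx-p_E\|=\|x-p_E\|$ for all $E$. The cases $E=\emptyset$ and $E=[0,1]$ give $Tx\in J$. The first formula then gives $\sigma Tx=\sigma x$ almost everywhere.

We now use the argument of Crandall and Tartar [5]. If $x\le y$ in $J$, then

$$\int\sigma(Ty-Tx)=\|y-x\|\ge\|Ty-Tx\|,$$

so $Tx\le Ty$. Consequently the first component of $Ty-Tx$ lies between $0$ and $\sigma(y-x)$.

For $0\le u\le1$, let $Gu$ be the first component of $T(u,1-u)$. Let $u\le w\le1$, and let $z$ be the first component of $T(u,1-w)$. Comparing $(u,1-w)$ with $(u,1-u)$ and with $(w,1-w)$, we obtain

$$Gu\le z+w-u\le Gw+w-u.$$

Thus $(I+G)/2$ is an order preserving self-mapping of the complete lattice $\{u\in L^1:0\le u\le1\}$. By Tarski's theorem [19], it has a fixed point $u$. Then $(u,1-u)$ is fixed by $T$ and is not of the form $p_E$.

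**The complex space.** We may replace $[0,1]$ by $[0,5]$. For $0\le t\le1$, put $\chi(t)=t(1-t)$ and

$$A_1x(t)=\frac{x(t+1)+x(t+2)}2,\qquad A_2x(t)=\frac{x(t+3)+x(t+4)}2.$$

Let $T_jx=(1-\chi)x+\chi A_jx$ on $[0,1]$ and $T_jx=x$ on $[1,5]$. These mappings are nonexpansive, and their common fixed point set is

$$Z=\{x:x=A_1x=A_2x\text{ on }[0,1]\}.$$

Let $T$ be nonexpansive and fix $Z$ pointwise. Since $Z$ contains the constants, Lemma 2.6 gives $Tx(s)=\int x\,d\nu_s$ with probability measures $\nu_s$.

For $\phi\in C[0,1]$ vanishing at $0$ and $1$, and $\xi=(\xi_0,\dots,\xi_4)\in\mathbb R^5$, define $(\phi\otimes\xi)(t+k)=\phi(t)\xi_k$ for $0\le t\le1$ and $0\le k\le4$. This function belongs to $Z$ whenever

$$\xi\in L=\{\xi:2\xi_0=\xi_1+\xi_2=\xi_3+\xi_4\}.$$

Fix $t\in(0,1)$. Take $\xi=(1,1,1,1,1)$ and a function $\phi$ that attains its maximum only at $t$. Since $T$ fixes $\phi\otimes\xi$, each $\nu_{t+k}$ is supported on $\{t,\dots,t+4\}$. So $T$ acts on the values at these five points by a stochastic matrix $P(t)$. Its entries $T(\chi\otimes e_l)(t+k)/\chi(t)$ are continuous in $t$, and it fixes every vector of $L$.

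For each $k\in\{1,2,3,4\}$, one of the vectors $\pm(0,1,-1,0,0)$, $\pm(0,0,0,1,-1)$ of $L$ has its only largest coordinate at $k$. Hence row $k$ of $P(t)$ is the corresponding row of the identity matrix. Let $(\pi_0,\dots,\pi_4)$ be row $0$. If $\pi_0\equiv1$, then $T=I$ by continuity, so $F(T)\ne Z$. Otherwise put

$$\xi(t)=(\pi_1+\pi_2,\ 1-\pi_0,\ 1-\pi_0,\ 0,\ 0).$$

This vector is bounded, is continuous in $t$ and satisfies $P(t)\xi(t)=\xi(t)$. So $x(t+k)=\chi(t)\xi_k(t)$, with the value $0$ at the integers, defines a continuous function fixed by $T$. Since $A_1x=\chi(1-\pi_0)\not\equiv0$ and $A_2x=0$, we have $x\notin Z$. $\square$

**Remark 3.6.** The necessity in Theorem 3.1(ii) is proved only for the pointwise means of Definition 2.1. Also, our results extend the identity (1.3), but not the convergence theorem of [8], whose direct analogue is false in $C[0,1]$. Indeed, by Corollary 3.4 the set $F(S)$ can consist of two points. In the viscosity scheme

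$$x_{n+1}=\alpha_nx_1+\beta_nx_n+(1-\alpha_n-\beta_n)Sx_n$$

with nonnegative coefficients, each $x_n$ is a nonexpansive function of $x_1$ that fixes $F(S)$. Convergence to a point of $F(S)$ for every $x_1$ would therefore give a continuous retraction of $C[0,1]$ onto two points, which is impossible.
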